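# The Price of Ties in Partial Monitoring: Eight Regret Exponents for Best-of-Both-Worlds Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines what best-of-both-worlds algorithms for partial monitoring must pay when the optimal action is not unique. In globally observable games, the known algorithms have stochastic regret $\tilde O(\min\{T^{2/3},\Delta_{\min}^{-2}\})$, where $T$ is the horizon and $\Delta_{\min}$ is the gap between the two best actions. We show that, subject to this guarantee, the smallest achievable regret at a fixed outcome distribution $\nu$ is $T^{\beta(\nu)}$ up to logarithmic factors. The exponent is given by explicit polyhedral conditions, and its possible values are exactly
$$0,\quad \tfrac19,\quad \tfrac2{15},\quad \tfrac29,\quad \tfrac4{15},\quad \tfrac13,\quad \tfrac49,\quad \tfrac23 .$$
All eight occur in one game with seven actions, and $4/9$ occurs in dynamic pricing with four prices. The lower bound holds for every algorithm with the above guarantee. A single algorithm matches it at all distributions simultaneously, while remaining near-optimal in the adversarial regime and robust to corruptions.

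## 1 Introduction

In partial monitoring (PM), a learner makes repeated decisions and sees only indirect signals of their consequences. A game consists of a known loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi\in\Sigma^{k\times d}$. In each of $T\ge3$ rounds, an opponent picks an outcome $x_t\in[d]$, and the learner picks an action $A_t\in[k]$ and observes only $\Phi_{A_tx_t}$. The regret is
$$R_T=\max_{a\in[k]}\mathbb E\Big[\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{ax_t})\Big].$$
In the *adversarial* regime, the outcomes may depend arbitrarily on the past. In the *stochastic* regime, they are i.i.d. from an unknown distribution $\nu$, and we write $R_T(\nu)$.

Sublinear minimax regret is possible exactly in the globally observable games, where it is at most of order $T^{2/3}$ (Bartók et al., 2011; Lattimore and Szepesvári, 2020). Tsuchiya, Ito and Honda (2023) gave the first best-of-both-worlds (BOBW) algorithm for these games. It has adversarial regret $\tilde O(T^{2/3})$ and satisfies
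$$R_T(\mu)\le\kappa\,\min\{T^{2/3},\ \Delta_{\min}(\mu)^{-2}\}\qquad\text{for every distribution }\mu,\tag{1}$$
with $\kappa=O(\log^2T)$. Here $\Delta_{\min}(\mu)$ is the difference between the two smallest expected losses. Later work reduced the logarithmic factors.

These analyses assume a unique optimal action. At a *tie*, where $\Delta_{\min}=0$, they give only $\tilde O(T^{2/3})$, however bad the suboptimal actions are. In multi-armed bandits, the uniqueness assumption turned out to be unnecessary (Ito, 2021; Jin et al., 2023). We ask how far (1) can be improved at each tie of each game.

**Table 1.** Regret in globally observable games. Constants depend on the game, and in the last column also on $\nu$.

| | unique optimum | adversarial | any fixed $\nu$ |
|---|---|---|---|
| Tsuchiya et al. (2023) | $\log^2T/\Delta_{\min}^2$ | $(T\log T)^{2/3}$ | $(T\log T)^{2/3}$ |
| Tsuchiya and Ito (2024) | $\log T/\Delta_{\min}^2$ | $T^{2/3}$ | $T^{2/3}$ |
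| **Algorithm 1** | $\log^2T/\Delta_{\min}^2$ | $(T\log T)^{2/3}$ | $T^{\beta(\nu)}\log^2T+\log^3T$ |
| **Lower bound under (1)** | | | $(T/\kappa^6)^{\beta(\nu)}$ if $\beta(\nu)>0$ |

### 1.1 Contribution of This Study

We define an exponent $\beta(\nu)$ for every non-degenerate globally observable game and every distribution $\nu$ (Definition 2), and prove three results.

- Every algorithm satisfying (1) has regret $\Omega((T/\kappa^6)^{\beta(\nu)})$ at $\nu$, up to an additive constant (Theorem 5).
- One algorithm, which does not know $\nu$, satisfies (1) and has regret $\tilde O(T^{\beta(\nu)})$ at every $\nu$. It keeps the adversarial and corruption bounds of Tsuchiya et al. (2023), up to game-dependent constants and a logarithmic factor in the corruption term (Theorem 7).
- The exponent takes exactly the eight values in the abstract (Proposition 4).

The five values other than $0$, $1/3$ and $2/3$ are caused by the gap-dependent part of (1). In dynamic pricing, there is a tie at which a nearly minimax-optimal algorithm can have polylogarithmic regret. At the same tie, every algorithm satisfying (1) with polylogarithmic $\kappa$ suffers $\tilde\Omega(T^{4/9})$ (Proposition 3 and Remark 11).

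The classification is relative to (1). We do not treat the stronger guarantees available in locally observable games, and we do not optimize game-dependent constants or running time.

### 1.2 Technical Summary

At a tie, feedback from the optimal actions is free. A learner satisfying (1) nevertheless cannot use it freely, because a tied action may be suboptimal under a nearby distribution with a unique optimum.

Suppose that $N$ plays of the suboptimal actions leave open a gap of order $N^{-1/2}$ for a tied action. Then (1) permits regret of about $N$ under that alternative, and hence only $N^{3/2}$ plays of the tied action. The $T^{2/3}$ bound may require $T^{2/3}$ observations from the same action, which forces $N\ge T^{4/9}$. The other exponents arise when a perturbation produces a symbol of probability zero, or when two perturbations of different sizes are needed to break the tie.

Our algorithm samples a possibly optimal action as often as (1) permits over its confidence set. It increases costly exploration only when it can do nothing else. Hoffman's error bound shows that this happens only for the reasons used in the lower bound.

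### 1.3 Related Work

BOBW bounds for PM were improved by Tsuchiya et al. (2024) and Tsuchiya and Ito (2024); see also the reduction of Dann et al. (2023). Komiyama et al. (2015) determined the optimal coefficient of $\log T$ in stochastic PM. All of these logarithmic bounds assume a unique optimal action. Ties have been studied in bandits, both for BOBW algorithms (Ito, 2021; Jin et al., 2023) and for minimax regret (Ji et al., 2026). Lattimore (2022) obtained unusual minimax exponents in PM by allowing infinitely many outcomes or using Rustichini's regret. Our exponents concern finite games and the standard regret.

We use several existing ideas. The lower bound is a change-of-measure argument in the tradition of Lai and Robbins (1985). Confidence-based exploration in PM goes back to Bartók et al. (2012). Testing for non-stochastic behavior, switching to a robust algorithm, and paying for the detection delay with earlier negative regret come from Bubeck and Slivkins (2012), Auer and Chiang (2016) and Lee et al. (2021).

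## 2 Background

**Notation.** Let $\mathcal P_d$ be the probability simplex and $\ell_a$ the $a$-th row of $\mathcal L$. The signal matrix $S_c$ has entries $(S_c)_{\sigma x}=\mathbb 1[\Phi_{cx}=\sigma]$. For $\mu\in\mathcal P_d$, let
$$\Delta_c(\mu)=\ell_c^\top\mu-\min_a\ell_a^\top\mu,\qquad \mathcal A(\mu)=\{c:\Delta_c(\mu)=0\}.$$
Let $\Delta_{\min}(\mu)$ be the second smallest of the $k\ge2$ gaps, counted with multiplicity. For nonnegative vectors, define
$$H^2(p,q)=\sum_\sigma(\sqrt{p_\sigma}-\sqrt{q_\sigma})^2,\qquad h(p,q)=\max_\sigma|\sqrt{p_\sigma}-\sqrt{q_\sigma}|.$$
Probability vectors satisfy $\|p-q\|_\infty\le2h(p,q)$. The symbols $O(\cdot)$ and $\lesssim$ hide constants depending only on the game, and $O_\nu(\cdot)$ also allows dependence on $\nu$.

**Partial monitoring.** An action is *Pareto optimal* if the set of distributions at which it is optimal has dimension $d-1$. Let $\Pi$ be the set of these actions. Like Tsuchiya et al. (2023), we assume that the rows of $\mathcal L$ are distinct and that the game is *non-degenerate*, meaning that $\mathcal A(\mu)\subseteq\Pi$ for all $\mu$.

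We also assume *global observability*: for $a,b\in\Pi$, the vector $\ell_a-\ell_b$ lies in the span of the rows of $S_1,\dots,S_k$. Hence there is a constant $G$ such that
$$|\Delta_a(\mu)-\Delta_a(\mu')|\le G\max_c\|S_c(\mu-\mu')\|_\infty\qquad(a\in\Pi).\tag{2}$$

**Corruptions.** In the stochastic regime with adversarial corruptions, an outcome $x'_t\sim\nu$ is drawn, and the opponent replaces it by $x_t$ without seeing $A_t$. The corruption level is $C=\mathbb E\sum_t\max_a|\mathcal L_{ax_t}-\mathcal L_{ax'_t}|$. We use the following result as a black box.

**Theorem 1** (Tsuchiya et al., 2023, Section 5). *There is an algorithm $\mathcal B$ with $R_T=O((T\log T)^{2/3})$ in the adversarial regime. In the corrupted regime with $\Delta=\Delta_{\min}(\nu)>0$, it has $R_T=O(\log^2T/\Delta^2+(C\log T/\Delta)^{2/3})$.*

## 3 The Exponent of a Distribution

This section defines $\beta(\nu)$ and computes it in examples.

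### 3.1 Definition

Fix $\nu$ and write $\mathcal A=\mathcal A(\nu)$. The feasible directions at $\nu$ form the cone
$$V=\Big\{v\in\mathbb R^d:\ \sum_xv_x=0,\ \ v_x\ge0\text{ whenever }\nu_x=0\Big\}.$$
A direction $v$ is *invisible* to action $c$ if $S_cv=0$. It is *quiet* for $c$ if it creates no new symbol, that is, if $(S_cv)_\sigma=0$ whenever $(S_c\nu)_\sigma=0$. The inequality $(\sqrt p-\sqrt q)^2\le\min\{|p-q|,(p-q)^2/p\}$ shows that, for fixed $\nu$ and $v\in V$ and small $\theta>0$,
$$H^2\big(S_c\nu,S_c(\nu+\theta v)\big)=\begin{cases}0&\text{if $v$ is invisible to $c$,}\\ O_{\nu,v}(\theta^2)&\text{if $v$ is quiet for $c$,}\\ O_{\nu,v}(\theta)&\text{in general.}\end{cases}\tag{3}$$

For $I,Q\subseteq[k]$, let $V(I,Q)$ be the polyhedral cone of directions that are invisible to all actions in $I$ and quiet for all actions in $Q$. Put
$$W_{1/2}=V(\mathcal A,[k])\ \subseteq\ W_1=V(\mathcal A,\emptyset).$$

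For $c\in\mathcal A$, let $D_c(v)=\ell_c^\top v-\min_{a\in\mathcal A}\ell_a^\top v$. An action $c\in\mathcal A$ *covers* a cone $W$ if $D_c=0$ on $W$. The cone *isolates* $a\in\mathcal A$ if some $v\in W$ has $D_c(v)>0$ for all $c\in\mathcal A\setminus\{a\}$. A cone that isolates $a$ can be covered only by $a$.

**Definition 2.** Set $w_c=1$ for $c\notin\mathcal A$, and assign weights on $\mathcal A$ as follows.

- *Case 1: $W_{1/2}$ isolates an action $a$.* Set $w_a=\infty$, and $w_c=3/2$ for the other $c\in\mathcal A$.
- *Case 2: $W_{1/2}$ isolates no action, but $W_1$ isolates an action $a$.* Set $w_a=\infty$. For the other $c\in\mathcal A$, set $w_c=5/2$ if some $v\in W_{1/2}$ has $D_a(v)=0<D_c(v)$, and $w_c=3$ otherwise.
- *Case 3: $W_1$ isolates no action.* Set $w_c=\infty$ for all $c\in\mathcal A$.

For $\lambda\ge0$, let $V_\lambda=V(\{c:w_c>2\lambda\},\{c:w_c>\lambda\})$. Define
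$$\lambda^*=\min\{\lambda:\text{no action covers }V_\lambda\},\qquad\beta(\nu)=\frac1{3\lambda^*},$$
with $\lambda^*=\infty$ and $\beta(\nu)=0$ if every $V_\lambda$ is covered.

Informally, $N$ plays of each suboptimal action permit $N^{w_c}$ plays of action $c$. The cone $V_\lambda$ then consists of the directions in which a shift of size $N^{-\lambda}$ goes undetected, and the learner needs $N^{-\lambda^*}\le T^{-1/3}$.

Write $u=1/2$ in Case 1 and $u=1$ in Case 2, so that $V_u=W_u$. The cones $V_\lambda$ with $\lambda\le u$ do not depend on the choice of $a$. If there are several choices, then $W_u$ is not covered and $\lambda^*\le u$. Thus $\beta(\nu)$ is well defined.

The cones $V_\lambda$ increase with $\lambda$ and change only at the points $w_c/2$ and $w_c$. For $\lambda<1/2$, every direction in $V_\lambda$ is invisible to all actions, so global observability implies that $V_\lambda$ is covered. The possibilities are therefore as follows.

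| $\lambda^*$ | $1/2$ | $3/4$ | $1$ | $5/4$ | $3/2$ | $5/2$ | $3$ | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\beta(\nu)$ | $2/3$ | $4/9$ | $1/3$ | $4/15$ | $2/9$ | $2/15$ | $1/9$ | $0$ |

A unique optimal action gives $\beta(\nu)=0$. At a tie with full support, $W_{1/2}=W_1$ is a linear space, so either it is not covered or all $D_c$ vanish on it. Hence the six intermediate values require an outcome of probability zero.

### 3.2 Examples

In dynamic pricing (Bartók et al., 2012), the action is a price, the outcome is a buyer's valuation, and the seller sees whether a sale occurs. With four prices and a no-sale penalty of $2$, the rescaled game is
$$\mathcal L=\frac13\begin{pmatrix}0&1&2&3\\2&0&1&2\\2&2&0&1\\2&2&2&0\end{pmatrix},\qquad\Phi_{ax}=\mathbb 1[x\ge a].$$
All actions are Pareto optimal, and the signals together determine $\nu$.

**Proposition 3.** *In this game, $\nu=(1/5,2/5,0,2/5)$ has $\beta(\nu)=4/9$.*

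**Proof.** The expected losses are $(8,6,8,6)/15$, so $\mathcal A=\{2,4\}$. Every direction is quiet for every action. Invisibility to $\mathcal A$ means $v_1=v_4=0$, so $W_{1/2}=W_1$ is the ray through $(0,-1,1,0)$. This ray isolates action 4 and is covered by it. Thus $w_4=\infty$, $w_2=3/2$, and $V_\lambda\subseteq W_1$ is covered for $\lambda<3/4$. The cone $V_{3/4}$ also contains $(-1,1,0,0)$ and so also isolates action 2. Hence $\lambda^*=3/4$. ∎

**Proposition 4.** *There is a game with 7 actions and 27 outcomes in which all eight exponents occur.*

**Proof.** The outcomes are triples $(y,i,j)\in\{-1,0,1\}\times[3]\times[3]$. Put $z=\mathbb 1[i=3]$ and $z'=\mathbb 1[j=3]$. Actions 1, 2 and 3 have losses
$$\tfrac12,\qquad\tfrac12+\tfrac18(z+z'-y),\qquad\tfrac12+\tfrac18(z'-y/2).$$
Action 2 reveals $y$, while actions 1 and 3 reveal nothing. Actions 4 to 7 have distinct constant losses in $(1/2,1]$ and reveal $\mathbb 1[i=1]$, $\mathbb 1[i=2]$, $\mathbb 1[j=1]$ and $\mathbb 1[j=2]$, respectively.

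Actions 4 to 7 are never optimal. Actions 1, 2 and 3 are uniquely optimal at $(y,z,z')=(-1,0,0)$, $(1,0,0)$ and $(1,1,0)$, respectively. Each of $y,z,z'$ is a linear combination of signal indicators. The game therefore satisfies our assumptions.

Let $\dot y,\dot z,\dot z'$ be the changes in the three means along a direction. The first three losses change in proportion to $(0,\ \dot z+\dot z'-\dot y,\ \dot z'-\dot y/2)$.

**[Five exponents from three-way ties]** Take $y,i,j$ independent. Let $y$ be either *spread* (uniform) or *fixed* at $0$. Let each of $i,j$ be either *spread* (uniform on $\{1,2\}$) or *fixed* at $1$. Then $\mathcal A=\{1,2,3\}$, and $\dot z,\dot z'\ge0$ on $V$.

Changing the law of one coordinate is invisible to the actions that do not observe it. The change is quiet for all actions if that coordinate is spread. If a coordinate is fixed, any direction that is quiet for its observers leaves its law unchanged.

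Action 1 covers every cone on which $\dot y=0$. The changes of $y$ alone with $\dot y<0$ and $\dot y>0$ isolate actions 1 and 2, respectively. Consequently, $\lambda^*=w_2/2$ if $y$ is spread, and $\lambda^*=w_2$ if $y$ is fixed.

Increasing the mean of $z'$ alone isolates action 1. If $j$ is spread, this direction lies in $W_{1/2}$ and we are in Case 1. If $j$ is fixed, actions 1 and 3 both cover $W_{1/2}$ and we are in Case 2. Then $w_2=5/2$ exactly when $i$ is spread. This gives the following values.

| $j$ | $i$ | $w_2$ | $\beta$ for $y$ spread | $\beta$ for $y$ fixed |
|---|---|---|---|---|
| spread | either | $3/2$ | $4/9$ | $2/9$ |
| fixed | spread | $5/2$ | $4/15$ | $2/15$ |
| fixed | fixed | $3$ | $2/9$ | $1/9$ |

**[The remaining exponents]** At the point mass on $(y,i,j)=(1,1,3)$, we have $\mathcal A=\{1,2\}$. Every other outcome produces a new symbol, so $V_\lambda=\{0\}$ for $\lambda<1$. The cone $W_1$ isolates action 1 through $\dot z>0$ and action 2 through $\dot z'<0$. Hence $\beta=1/3$.

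Next take $y=1$, with $i,j$ independent of law $(1/4,1/4,1/2)$. Then $\mathcal A=\{1,2,3\}$, and $W_{1/2}$ contains changes of $j$ alone with either sign of $\dot z'$. No action covers both, so $\beta=2/3$. Finally, any distribution with a unique optimum has $\beta=0$. ∎

## 4 Lower Bound

This section shows that (1) forces the exponent $\beta(\nu)$. The algorithm may depend on both $T$ and $\nu$.

**Theorem 5.** *For every $\nu$ there is $c_\nu>0$ such that, for all $T$ and $\kappa\ge1$, every algorithm satisfying (1) has*
$$1+R_T(\nu)\ge c_\nu\,(T/\kappa^6)^{\beta(\nu)}.$$

The proof assigns a budget to each action and considers the first action to exhaust its budget. The following lemma is proved in Appendix A.1.

**Lemma 6.** *Let $n_1,\dots,n_k>0$ satisfy $\sum_b\lceil n_b\rceil\le T$. Call $\mu$ close if $\sum_bn_bH^2(S_b\nu,S_b\mu)\le1/(4k^2)$. For every algorithm, there is an action $c$ such that $R_T(\mu)\ge n_c\Delta_c(\mu)/(2k)$ for all close $\mu$.*

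**Proof of Theorem 5.** We may assume that $\lambda^*<\infty$. This excludes $\mathcal A=[k]$, since then all $D_c$ vanish on $W_1$, Case 3 holds, and every $V_\lambda$ equals $W_1$. Let $\Delta_+$ be the smallest positive gap at $\nu$, and put
$$N=1+2kR_T(\nu)/\Delta_+.$$
It suffices to bound $N$ from below, so assume that $N\le T/(2k)$. For a constant $B\ge1$ chosen below, set
$$n_b=N\quad(b\notin\mathcal A),\qquad n_b=\min\{B\kappa N^{w_b},\,T/(2k)\}\quad(b\in\mathcal A),$$
with the convention $N^\infty=\infty$. Then $\sum_b\lceil n_b\rceil\le T/2+k\le T$. Let $c$ be the action from Lemma 6.

The argument uses finitely many directions, all of which can be fixed in advance. Below, $\eta>0$ is a sufficiently small constant that depends only on the game and $\nu$, and in particular not on $B$.

**[The action $c$ is optimal]** If $c\notin\mathcal A$, taking $\mu=\nu$ gives $R_T(\nu)\ge N\Delta_+/(2k)>R_T(\nu)$, a contradiction.

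**[The budget of $c$ is $T/(2k)$]** Suppose otherwise. Then $w_c<\infty$ and $n_c=B\kappa N^{w_c}$, so we are in Case 1 or 2 with $c\ne a$.

Take $v\in W_u$ that isolates $a$. If $w_c=5/2$, take $v'\in W_{1/2}$ with $D_a(v')=0<D_c(v')$. Otherwise take $v'=0$. Let
$$\mu=\nu+\eta\,(N^{-u}v+N^{-1/2}v').$$
Both directions are invisible to $\mathcal A$. By (3) and the convexity of $H^2$, each $b\notin\mathcal A$ has $H^2(S_b\nu,S_b\mu)=O_\nu(\eta/N)$. Hence $\mu$ is a close distribution for small $\eta$.

Under $\mu$, the actions outside $\mathcal A$ keep gaps of at least $\Delta_+/2$. Action $a$ is uniquely optimal, and
$$\Delta_b(\mu)=\eta\big(N^{-u}D_b(v)+N^{-1/2}D_b(v')\big)\qquad(b\in\mathcal A).$$
Thus $\Delta_{\min}(\mu)$ and $\Delta_c(\mu)$ are at least of order $N^{-u}$, and $\Delta_c(\mu)$ is at least of order $N^{-1/2}$ when $w_c=5/2$. For each of $w_c=3/2,\,5/2,\,3$, this gives
$$\Delta_c(\mu)\Delta_{\min}(\mu)^2\ge c_0N^{-w_c},$$
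where $c_0>0$ depends only on the game and $\nu$. Choose $B>2k/c_0$. Lemma 6 now gives $R_T(\mu)>\kappa/\Delta_{\min}(\mu)^2$, contradicting (1).

**[Applying the $T^{2/3}$ bound]** Since $c$ does not cover $V_{\lambda^*}$, some $v\in V_{\lambda^*}$ has $D_c(v)>0$. Let $\mu=\nu+\theta v$ with $\theta=\eta/(B\kappa N^{\lambda^*})$. Every action $b$ has $n_b\le B\kappa N^{w_b}$ and falls into one of three groups.

- If $w_b>2\lambda^*$, then $v$ is invisible to $b$.
- If $\lambda^*<w_b\le2\lambda^*$, then $v$ is quiet for $b$ and $n_b\theta^2\le\eta^2$.
- If $w_b\le\lambda^*$, then $n_b\theta\le\eta$.

By (3), $\mu$ is close. Since $\Delta_c(\mu)\ge\theta D_c(v)$, Lemma 6 and (1) give
$$\kappa T^{2/3}\ge R_T(\mu)\ge\frac{T}{4k^2}\cdot\frac{\eta D_c(v)}{B\kappa N^{\lambda^*}}.$$
Hence $N^{\lambda^*}$ is at least a constant times $T^{1/3}/\kappa^2$. Raising this to the power $1/\lambda^*=3\beta(\nu)$ completes the proof. ∎

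## 5 Upper Bound

This section gives one algorithm that attains $\beta(\nu)$ at every $\nu$.

### 5.1 Proposed Algorithm

Let $\alpha\ge\max\{1,400G^2\}$ be an integer depending only on the game. One further lower bound on $\alpha$ is imposed in Lemma 10. Define
$$\iota=\lceil9\log(2k|\Sigma|T^4)\rceil,\qquad\delta(L)=(\alpha\iota/L)^{1/3},\qquad M(L)=L\delta(L)=\alpha\iota/\delta(L)^2.$$

The algorithm works in blocks. It maintains a block length $L$, sampling budgets $n_c$, and an *incumbent* action. The block in which the incumbent was most recently certified is the *anchor*, and its quantities carry the superscript $0$.

**Algorithm 1.** Start with $L=L_1=8k^3\alpha\iota$, $n_c=\iota$ for all $c$, any incumbent, and no anchor. Repeat the following steps until round $T$.

1. **Play.** In each round $t=1,\dots,L$ of the block, *probe* (play) action $c$ with probability $n_c/L$. With the remaining probability, play the incumbent. Let $X_c(t)\in\mathbb R^\Sigma$ count the symbols returned so far by the probes of $c$ in this block.

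2. **Test.** If an anchor exists, compute after each round
$$q_c(t)=\frac{2L}{L+t}\cdot\frac{X_c(t)}{n_c}+\frac{L-t}{L+t}\,p_c^0.$$
If $h(q_c(t),p_c^0)>3r_c^0$ for some $c$, raise an *alarm* and run $\mathcal B$ for all remaining rounds.

3. **Update.** At the end of the block, set $p_c=X_c(L)/n_c$, $r_c=\sqrt{\iota/n_c}$, $N=\min_cn_c$, and
$$U=\{\mu\in\mathcal P_d:\ h(S_c\mu,p_c)\le5r_c\text{ for all }c\}.$$
Apply the first applicable rule.
   - **(R1)** If some action $a$ has $\Delta_a\le\delta(L)$ on $U$, make $a$ the incumbent, make this block the anchor, and double $L$.
   - **(R2)** If $N\ge\iota^2$ and some action $c$ is optimal at a point of $U$, has $n_c<M(L)$, and satisfies
   $$n_c\,\Delta_c(\mu)\,\Delta_{\min}(\mu)^2\le\iota\quad\text{for all }\mu\in U,\tag{4}$$
   then double $n_c$ for one such $c$.
   - **(R3)** Double one smallest $n_c$.

By (2),
$$|\Delta_a(\mu)-\Delta_a(\mu')|\le20G\sqrt{\iota/N}\qquad(a\in\Pi,\ \ \mu,\mu'\in U).\tag{5}$$
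If $N\ge M(L)$, the right-hand side is at most $\delta(L)$, so (R1) applies. It also applies if $U$ is empty. Hence $n_c\le2M(L)$ always holds, and the probe probabilities sum to at most $2k\delta(L)\le1$.

Every completed block doubles one of $k+1$ quantities, each bounded by $\max\{L_1,2T\}$. There are therefore $O(\log T)$ blocks. The anchor of a block of length $L$ has length $L/2$.

### 5.2 Regret Analysis

**Theorem 7.** *Algorithm 1 has the following guarantees.*

*(i) In the adversarial regime, $R_T=O((T\log T)^{2/3})$.*

*(ii) In the corrupted regime with $\Delta=\Delta_{\min}(\nu)>0$,*
$$R_T=O\big(\log^2T/\Delta^2+(C/\Delta)^{2/3}\log^{4/3}T\big).$$

*(iii) For every $\nu\in\mathcal P_d$, $R_T(\nu)=O_\nu(T^{\beta(\nu)}\log^2T+\log^3T)$.*

Parts (i) and (ii) imply (1) with $\kappa=O(\log^2T)$. Part (iii) therefore matches Theorem 5 up to logarithmic factors.

Let $\nu_s$ be the conditional law of the outcome in round $s$ of a block, given the past. For a completed block, let $\bar\nu$ be the average of these laws. For a block with an anchor, define
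$$\mu_t=\frac{2}{L+t}\sum_{s\le t}\nu_s+\frac{L-t}{L+t}\,\bar\nu^0.$$
The *conditional regret* of a round against $b$ is $\sum_c\pi_c(\ell_c-\ell_b)^\top\nu_s$, where $\pi$ is the action distribution in that round. Its expectation is the expected regret of the round against $b$. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 8.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold.*

*(a) Every completed block has $h(S_c\bar\nu,p_c)\le r_c$ for all $c$. In particular, $\bar\nu\in U$.*

*(b) If the test after round $t$ of a block is passed, then $\mu_t\in U^0$.*

*(c) In the stochastic regime, no alarm is raised.*

**Lemma 9.** *On $\mathcal E$, for every action $b$ and every $j$, the conditional regret against $b$ in the first $j$ blocks is $O(\sum_{i\le j}M(L_i))$, where $L_i$ is the planned length of block $i$.*

The main step is to bound the use of (R3).

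**Lemma 10.** *Suppose that $\alpha$ is large enough in terms of the game. Consider the stochastic regime with distribution $\nu$, and let $T$ be large enough in terms of $\nu$. On $\mathcal E$, at the end of every block with $N\ge\iota^2$:*

*(a) $\mathcal A(\mu)\subseteq\mathcal A$ for all $\mu\in U$;*

*(b) if (R3) is applied, then $N=O(\iota T^{\beta(\nu)})$.*

**Proof.** Lemma 8 gives $\nu\in U$. The right-hand side of (5) is at most $20G/\sqrt\iota$, which tends to zero. Together with non-degeneracy, this proves (a).

For (b), we may assume $|\mathcal A|\ge2$, since otherwise (R1) applies by (a). Put
$$\rho_c=\iota/n_c,\qquad\rho=\iota/N\le1/\iota,\qquad\varepsilon=\delta(L)/\sqrt\alpha\le1,$$
$$s=\max_{c\in\mathcal A}\sqrt{\rho_c},\qquad g_c=\max_U\Delta_c,\qquad\gamma=\max_U\Delta_{\min}.$$
The hidden constants in this proof do not depend on $\alpha$. With the convention $\rho^\infty=0$, we will find $b\in\mathcal A$ such that
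$$g_b\lesssim\varepsilon+\rho^{\lambda^*}.\tag{6}$$

**[Consequences of the failure of (R2)]** By (5), $g_c\lesssim\sqrt\rho$ for $c\in\mathcal A$, and hence $\gamma\lesssim\sqrt\rho$.

Every $c\in\mathcal A$ is optimal at $\nu\in U$. Since (R2) does not apply, either $n_c\ge M(L)$, which means $\rho_c\le\varepsilon^2$, or (4) fails at some $\mu\in U$. In the latter case $\Delta_c(\mu)>0$, so $\Delta_{\min}(\mu)\le\Delta_c(\mu)$. Therefore
$$\rho_c\le\varepsilon^2+g_c\min\{g_c,\gamma\}^2\qquad(c\in\mathcal A).\tag{7}$$

**[Comparing $U$ with the cones]** Let $\mu=\nu+v\in U$. Then $v\in V$ and $h(S_c\mu,S_c\nu)\le6\sqrt{\rho_c}$. It follows that $\|S_cv\|_\infty\le12\sqrt{\rho_c}$, and that $0\le(S_cv)_\sigma\le36\rho_c$ whenever $(S_c\nu)_\sigma=0$.

Hoffman's (1952) bound states that the distance from a point to the solution set of a feasible finite linear system is at most a constant times its largest constraint violation. The constant depends only on the coefficient matrix. Hence
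$$\operatorname{dist}(v,V(I,Q))\lesssim E(I,Q):=\sum_{c\in I}\sqrt{\rho_c}+\sum_{c\in Q}\rho_c.$$
The system depends only on $I$, $Q$ and the support of $\nu$, so one constant works for the whole game.

By (a), $\Delta_c(\mu)=D_c(v)$ for $c\in\mathcal A$, and $\Delta_{\min}(\mu)$ is at most the second smallest of these numbers. Both $D_c$ and this second smallest value are Lipschitz in $v$. We conclude that
$$\begin{aligned}g_c&\lesssim E(I,Q)&&\text{if $c$ covers }V(I,Q),\\ \gamma&\lesssim E(I,Q)&&\text{if }V(I,Q)\text{ isolates no action.}\end{aligned}\tag{8}$$

**[Bounding $s$]** By (7), $s^2\le\varepsilon^2+O(\sqrt\rho\,\gamma^2)$. In Case 1 we use $\gamma\lesssim\sqrt\rho$. In Case 2, (8) applied to $W_{1/2}$ gives $\gamma\lesssim s+\rho$. In Case 3, (8) applied to $W_1$ gives $\gamma\lesssim s$. For large $T$, a term $O(\sqrt\rho\,s^2)$ can be absorbed into the left-hand side. Thus
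$$s^2\lesssim\begin{cases}\varepsilon^2+\rho^{3/2}&\text{in Case 1,}\\ \varepsilon^2+\rho^{5/2}&\text{in Case 2,}\\ \varepsilon^2&\text{in Case 3.}\end{cases}\tag{9}$$

**[Proving (6)]** Let $I=\{c:w_c\ge2\lambda^*\}$ and $Q=\{c:w_c\ge\lambda^*\}$. Then $V(I,Q)$ is the largest of the cones $V_\lambda$ with $\lambda<\lambda^*$. Some $b\in\mathcal A$ covers it, so $g_b\lesssim E(I,Q)$. An action satisfying
$$\rho_c\lesssim\varepsilon^2+\rho^{w_c}\tag{10}$$
contributes $O(\varepsilon+\rho^{\lambda^*})$ to $E(I,Q)$. Every $c\notin\mathcal A$ satisfies (10), because $w_c=1$. In Case 3, every $c\in\mathcal A$ does too, by (9), and (6) follows.

Now consider Cases 1 and 2. If $\lambda^*\le u$, then by (9) the actions in $\mathcal A$ contribute $O(s)=O(\varepsilon+\rho^u)=O(\varepsilon+\rho^{\lambda^*})$. This proves (6).

Suppose that $\lambda^*>u$. Then $V(I,Q)$ contains $W_u$, which isolates $a$. Hence $b=a$, and $a$ covers $W_{1/2}$. The actions of weight $3/2$ or $5/2$ satisfy (10) by (9). If $w_c=3$, Definition 2 shows that $c$ also covers $W_{1/2}$. Then (8) and (9) give $g_c\lesssim s+\rho\lesssim\varepsilon+\rho$, and (7) gives (10).

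Only $a$ remains. By (7), $\sqrt{\rho_a}\le\varepsilon+g_a^{3/2}$, so
$$g_a\lesssim\varepsilon+\rho^{\lambda^*}+g_a^{3/2}.$$
Since $g_a\lesssim\iota^{-1/2}$, the last term can be absorbed for large $T$. This proves (6).

**[Using the failure of (R1)]** Let $K$ be the constant in (6), and require $\alpha\ge4K^2$. Since (R1) does not apply,
$$\delta(L)<g_b\le\delta(L)/2+K\rho^{\lambda^*}.$$
This is impossible if $\lambda^*=\infty$. Otherwise it gives $N=\iota/\rho\lesssim\iota\,\delta(L)^{-3\beta(\nu)}\le\iota T^{\beta(\nu)}$, because a completed block has $L\le T$. ∎

**Proof of Theorem 7.** The complement of $\mathcal E$ contributes at most $1$ to the regret, so we analyze the blocks on $\mathcal E$.

**[Adversarial regime]** There are $J=O(\log T)$ blocks, and their planned lengths sum to $O(T)$. Hölder's inequality gives
$$\sum_iM(L_i)\le(\alpha\iota J)^{1/3}\Big(\sum_iL_i\Big)^{2/3}=O((T\log T)^{2/3}).$$
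Lemma 9 therefore bounds the regret up to an alarm. After an alarm, we apply Theorem 1 conditionally on the history. This proves (i).

**[Corrupted regime]** If $C\ge\Delta T/2$, then (i) implies (ii). Otherwise the optimal action $a^*$ of $\nu$ attains the maximum in the definition of $R_T$.

Let $\hat C$ be the sum of $\|\mathcal L(\nu_s-\nu)\|_\infty$ over the rounds of all blocks. Jensen's inequality gives $\mathbb E\hat C\le C$. Put
$$L_*=\max\{L_1,\ 4\hat C/\Delta,\ 8\alpha\iota/\Delta^3\},\qquad M_*=M(L_*),$$
so that $\iota/\Delta^2\le M_*\lesssim\iota/\Delta^2+\iota^{1/3}(\hat C/\Delta)^{2/3}$.

Consider a completed block with $L>L_*$. Its average $\bar\nu\in U$ satisfies $\Delta_c(\bar\nu)\ge\Delta_c(\nu)/2\ge\Delta/2>\delta(L)$ for all $c\ne a^*$. This has three consequences.

- Rule (R1) can select only $a^*$.
- By (4) at $\bar\nu$, rule (R2) doubles $n_c$ only if $n_c\Delta_c(\nu)\le8\iota/\Delta^2$.
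- Rule (R3) is used only if $N=O(\iota/\Delta^2)$, since otherwise (5) shows that $a^*$ is optimal throughout $U$.

Blocks with $L\le L_*$ leave $n_c\le2M_*$. Hence $n_c\Delta_c(\nu)=O(M_*)$ at all times.

The blocks with $L\le2L_*$ form an initial segment, whose conditional regret is $O(M_*\log T)$ by Lemma 9. Every later block has an anchor longer than $L_*$, so its incumbent is $a^*$. Its conditional regret is at most
$$\sum_cn_c\Delta_c(\nu)+2\hat C\sum_c\frac{n_c}{L}\lesssim M_*+\hat C\,\delta(L_*)\lesssim M_*.$$
Summing over the blocks and applying Jensen's inequality gives the bound in (ii) up to an alarm. After an alarm, we apply Theorem 1 with the conditional expectation of the remaining corruption and use Jensen's inequality again. This proves (ii).

**[Stochastic regime with ties]** We may assume that $T$ is large and that $\nu$ has a smallest positive gap $\Delta_+$. No alarm is raised on $\mathcal E$.

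In a block with an anchor, the incumbent has gap at most $\delta(L/2)$. It can therefore be suboptimal only if $L\le2\alpha\iota/\Delta_+^3$. Blocks without an anchor have length $L_1$. Thus plays of the incumbent cost $O_\nu(\iota)$ per block.

Probes of actions in $\mathcal A$ cost nothing. By Lemma 10(a), the budget of an action $c\notin\mathcal A$ is doubled only by (R3). Lemma 10(b) then gives $n_c=O(\iota^2+\iota T^{\beta(\nu)})$. Summing over $O(\log T)$ blocks proves (iii). ∎

**Remark 11** (the role of the gap-dependent guarantee). Define $\beta_0(\nu)$ as in Definition 2, but always with $w_c=\infty$ on $\mathcal A$. Then $\beta_0(\nu)\in\{0,1/3,2/3\}$. This is the optimal exponent if (1) is weakened to $\sup_\mu R_T(\mu)\le\kappa T^{2/3}$.

For the lower bound, the second step in the proof of Theorem 5 becomes vacuous with these weights, and no other step uses $\Delta_{\min}$. For the upper bound, delete condition (4) from (R2). Theorem 7(i) is unaffected. Inequality (7) becomes $\rho_c\le\varepsilon^2$, so the argument for Case 3 proves Theorem 7(iii) with $\beta_0$.

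The distribution in Proposition 3 has $\beta_0=0$, since $W_1$ is covered. The modified algorithm therefore has $O_\nu(\log^3T)$ regret there and at each fixed distribution with a unique optimum. The cost $T^{4/9}$ comes from requiring the bound $\tilde O(\Delta_{\min}^{-2})$ uniformly over distributions.

## Appendix A Omitted Proofs

### A.1 Proof of Lemma 6

Under i.i.d. outcomes from $\mu$, we can generate the feedback from $k$ independent lists. List $b$ is i.i.d. with law $S_b\mu$, and the $j$-th play of $b$ returns its $j$-th entry.

Let $F_c$ be the event that $c$ is the first action to be played $\lceil n_c\rceil$ times. Since $\sum_b\lceil n_b\rceil\le T$, these events partition the sample space. Choose $c$ with $\mathbb P_\nu(F_c)\ge1/k$.

The event $F_c$ depends only on the learner's randomness and the first $\lceil n_b\rceil-1\le n_b$ entries of each list $b$. Total variation distance is at most $H$, and $H^2$ is subadditive over product measures. Every close $\mu$ therefore has $\mathbb P_\mu(F_c)\ge1/k-1/(2k)=1/(2k)$. On $F_c$, action $c$ is played at least $n_c$ times, which proves the claim. ∎

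### A.2 Proof of Lemma 8

Let $y=\log(2k|\Sigma|T^4)$. Fix a block index, a round $t$ within the block, an action $c$ and a symbol $\sigma$. Let $X=X_c(t)_\sigma$, and let
$$m=\frac{n_c}{L}\sum_{s\le t}(S_c\nu_s)_\sigma$$
be its compensator. Rounds that are not played contribute zero to both. Then $X-m$ is a martingale sum with increments bounded by $1$ and predictable variance at most $m\le T$. Freedman's (1975) inequality gives, for each $j\in[T]$,
$$\mathbb P\big(|X-m|\ge\sqrt{2jy}+y,\ m\le j\big)\le2e^{-y}.$$

Let $\mathcal E$ be the event that none of these deviations occurs. There are at most $k|\Sigma|T^3$ of them, so $\mathbb P(\mathcal E)\ge1-1/T$.

On $\mathcal E$, choosing $j=\max\{1,\lceil m\rceil\}$ gives $|X-m|\le\sqrt{2my}+3y$. Put $\xi=|\sqrt X-\sqrt m|$. Since $|X-m|\ge\xi\max\{\xi,\sqrt m\}$, either $\xi=0$ or $\xi\le\sqrt{2y}+3y/\xi$. In both cases $\xi\le3\sqrt y\le\sqrt\iota$. Hence
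$$h\Big(\frac{X_c(t)}{n_c},\ \frac1L\sum_{s\le t}S_c\nu_s\Big)\le\sqrt{\iota/n_c}.$$
Taking $t=L$ proves (a).

The function $(p,q)\mapsto(\sqrt p-\sqrt q)^2$ is convex and positively homogeneous, hence subadditive. Since budgets never decrease,
$$h(q_c(t),S_c\mu_t)^2\le2\iota/n_c+(r_c^0)^2\le3(r_c^0)^2.$$
If the test is passed, the triangle inequality gives $h(S_c\mu_t,p_c^0)\le(3+\sqrt3)r_c^0\le5r_c^0$. This proves (b).

In the stochastic regime, $\mu_t=\bar\nu^0=\nu$. Thus $h(q_c(t),p_c^0)\le(\sqrt3+1)r_c^0\le3r_c^0$, which proves (c). ∎

### A.3 Proof of Lemma 9

A block without an anchor costs at most $L_1=2kM(L_1)$. In a block with an anchor and incumbent $a$, the probes add at most $\sum_cn_c\le2kM(L)$ to the conditional regret of always playing $a$. Moreover, $\Delta_a\le\delta(L/2)\le2\delta(L)$ on $U^0$.

If such a block is completed, then $\bar\nu=\mu_L\in U^0$ by Lemma 8(b). Therefore
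$$\sum_{s\le L}(\ell_a-\ell_b)^\top\nu_s\le2M(L)-L\Delta_b(\bar\nu).\tag{11}$$

Only the last block can be incomplete. Suppose that it has an anchor and passes its first $t\ge0$ tests, after which it has at most one more round. We have $\mu_t\in U^0$ by Lemma 8, using $\mu_0=\bar\nu^0$ if $t=0$. Hence
$$\begin{aligned}\sum_{s\le t}(\ell_a-\ell_b)^\top\nu_s&=\frac{L+t}2(\ell_a-\ell_b)^\top\mu_t+\frac{L-t}2(\ell_b-\ell_a)^\top\bar\nu^0\\&\le2M(L)+\frac L2\,\Delta_b(\bar\nu^0).\end{aligned}$$
The anchor has length $L/2$. If $L/2=L_1$, the last term is at most $L_1$. Otherwise the anchor itself has an anchor, and the negative term in its inequality (11) cancels the last term. Summing over the blocks completes the proof. ∎
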